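\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ot}{\tilde O}
\newcommand{\ii}{\mathrm{i}}

\title{Noniterative Weighted CT Reconstruction in the Plane from Band-Limited Rays, by Nested Dissection of the Sinogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based CT reconstruction rests on a least-squares problem whose weights change from ray to ray. This problem is normally solved by iteration, at a cost that grows with its condition number. We show that in two dimensions it can be solved directly, provided the ray footprints decay rapidly and are band-limited below the pixel Nyquist rate. We allow $n$ pixels in a regular region such as a square or a disc, $m$ rays in arbitrary positions, arbitrary nonnegative weights, and a local, shift-invariant, positive definite quadratic regularizer. The inverse of the normal matrix is factored to accuracy $\varepsilon$ in $\Ot(m+n^{\omega/2})$ exact arithmetic operations, where $\omega$ is the exponent of matrix multiplication. The factors have $\Ot(n)$ entries. The range of the weights, the regularization strength and $\varepsilon$ enter only through logarithms. As a consequence, the data step of plug-and-play reconstruction can be spread over $N\le n$ nodes with $\Ot(n/N)$ work, memory and communication per node, and the iterates do not depend on $N$. The solver also accepts weight matrices that couple neighboring rays. For that larger class, an exponent below $\omega/2$ would solve dense, polynomially conditioned linear systems faster than matrix multiplication.
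\end{abstract}

\section{INTRODUCTION}

Filtered back projection is fast, but it treats all rays alike. Model-based iterative reconstruction (MBIR) weights each ray by its reliability and adds a prior \cite{SB}. The weights can span many orders of magnitude, and they vanish on missing rays. They destroy the shift invariance on which fast inversion formulas depend.

The same weighted problem appears inside plug-and-play (PnP) and consensus equilibrium methods \cite{PnP,CE}, which alternate a denoiser with the proximal map of the data term. For an image of $n$ pixels and about $n$ rays, the stored system matrix has on the order of $n^{3/2}$ entries. Each evaluation of the proximal map passes over this matrix many times.

Sridhar, Wang, Buzzard and Bouman \cite{MACE} attack both costs with multi-agent consensus equilibrium (MACE). They give each of $N$ nodes an interleaved subset of the views, and they replace each proximal map by one pass of coordinate descent. Memory per node falls by a factor $N$. However, the number of iterations grows with $N$ in their experiments with conventional priors, and convergence of the one-pass scheme is proved only for quadratic costs and a small proximal parameter. Their work raises the question studied here: how strongly do two subsets of the rays interact, and can the rays be divided so that the interaction is resolved exactly?

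Earlier fast methods fall into two groups. Iterative methods use preconditioners \cite{FB}, variable splitting \cite{RF} or Fourier projectors \cite{MFK}. For arbitrary weights, the general guarantee is that of conjugate gradients with a fast projector. It takes a number of steps governed by the square root of the condition number, or at most $n$ steps, which gives $\Ot(n^2)$ operations.

Direct methods avoid the condition number. Logan and Shepp \cite{LS} solve the unweighted problem on a disc. Natural-pixel methods work with the Gram matrix of the rays \cite{BBM}, and Bhatia, Karl and Willsky \cite{BKW} sparsify it with wavelets. Cao, Bouman and Webb \cite{CBW} compress a precomputed dense inverse. Closest to this paper are the rank-structured direct solvers for the nonuniform Fourier transform, by Wilber, Epperly and Barnett \cite{WEB} in one dimension and by Li and Liu \cite{LL} in two. These apply to CT through the Fourier slice theorem. However, a weight that varies along the detector becomes a convolution along each Fourier slice, so the statistically weighted problem is not of that form. We know of no published bound for ray-dependent weights that is subquadratic in $n$ and logarithmic in the conditioning.

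In this paper, we prove such a bound for planar CT with band-limited, rapidly decaying footprints. The starting point is that two nonparallel rays interact only through the boundary of the image. Each boundary point traces one curve in the sinogram, and the dense Gram matrix can be rewritten as short recurrences along these curves. The weighted problem then becomes a sparse system on the sinogram plane with small separators. Thus the useful subsets of rays are boxes of neighboring angles and offsets, rather than interleaved views.

Theorem~\ref{thm:main} factors the inverse in $\Ot(m+n^{\omega/2})$ operations. With classical arithmetic and $m=O(n)$, this is the cost of a polylogarithmic number of passes over the stored system matrix. With fast matrix multiplication, it is asymptotically less than one pass. Every later solve costs $\Ot(n)$. Theorem~\ref{thm:pnp} distributes the resulting proximal map with no growth in the iteration count. Theorem~\ref{thm:hard} shows that, when weights may couple neighboring rays, the exponent is tied to that of dense linear systems.

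Several tools are borrowed. Nested dissection is due to George \cite{George} and to Lipton, Rose and Tarjan \cite{LRT}. Structured dense matrices were embedded in sparse ones in \cite{CDGLP,Amb}, and exponential sums for singular kernels are standard \cite{BM}. Our treatment of the regularizer follows the capacitance matrix idea \cite{BDGG}. Our count of the fill-in is C\'ordoba's $L^2$ argument for tubes \cite{Cordoba}.

\section{Direct CT Reconstruction using Quadratic Priors}

\subsection{The Weighted Reconstruction Problem}

Let $x\in\RR^n$ be the image and $y\in\RR^m$ the data. We minimize
$$
\tfrac12\|y-Ax\|_\Lambda^2+\tfrac12x^tRx-x^tb_0 ,
$$
where $b_0$ is a given vector. The minimizer is $M^{-1}(A^t\Lambda y+b_0)$, with
\begin{equation}
M=A^t\Lambda A+R . \label{eq:M}
\end{equation}
This covers MAP estimation with a Gaussian prior, the proximal map of the data term, and Newton steps for other convex ray-wise likelihoods.

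Write $\e(\theta)=(\cos\theta,\sin\theta)$ and $\e^\perp(\theta)=(-\sin\theta,\cos\theta)$. Fix constants $0<B<\pi$ and $C_0\ge1$. We make four assumptions.

\emph{(A1) Region.} The pixels form a set $\Omega\subset\ZZ^2$ of size $n$ inside the disc $|p|\le r$, where $4\le r^2\le C_0n$. Let $\partial\Omega$ consist of the pixels of $\Omega$ that have a nearest neighbor outside $\Omega$. Every disc of radius $t\ge1$ contains at most $C_0t$ points of $\partial\Omega$.

\emph{(A2) Rays.} Ray $j$ has an angle $\theta_j\in[0,\pi)$, an offset $|s_j|\le r$ and a real footprint $\phi_j$, and
$$
A_{jp}=\phi_j\big(p\cdot\e(\theta_j)-s_j\big).
$$
The Fourier transform $\hat\phi_j$ vanishes outside $[-B,B]$, and $|\phi_j(t)|\le C_0\exp(-\sqrt{|t|}/C_0)$.

\emph{(A3) Weights.} The matrix $\Lambda$ is symmetric positive semidefinite, with at most $C_0$ nonzeros per row. Also $\Lambda_{jj'}=0$ unless $r|\theta_j-\theta_{j'}|+|s_j-s_{j'}|\le C_0$.

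\emph{(A4) Regularizer.} The matrix $R$ is symmetric, $R\succeq\gamma I$ for a given $\gamma>0$, and $R_{pp'}=0$ for $|p-p'|>C_0$. There is an even stencil $g$ on $\ZZ^2$, supported in $|z|\le C_0$, with $\hat g(\xi)=\sum_zg(z)\cos(\xi\cdot z)\ge\gamma$ for all $\xi$. It satisfies $R_{pp'}=g(p-p')$ whenever $p$ is farther than $C_0$ from $\ZZ^2\setminus\Omega$.

The boundary condition in (A1) holds for the lattice points of any convex set. Assumption (A2) places no restriction on the arrangement of the lines, so sparse views, limited angles and truncated projections are allowed. Every nonnegative diagonal matrix satisfies (A3). Assumption (A4) covers $\gamma I$, and $\gamma I$ plus any nonnegative multiple of the grid Laplacian.

For an accuracy $\varepsilon\in(0,1)$, set
$$
Z=r+m+\frac1\varepsilon+\frac{\|\Lambda\|+\|R\|+\max|g|}{\gamma}.
$$
The notation $\Ot$ hides a fixed power of $\log Z$. Constants may depend on $B$, $C_0$ and $\omega$. Here $\omega\in(2,3]$ is any exponent for which $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations, such as $3$ or $2.38$ \cite{CW}.

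We count exact real arithmetic operations. One operation is charged for a value of a footprint or an elementary function, and for a Gauss quadrature node or weight. The same holds for the two fixed windows of Appendix~A and their derivatives, primitives and Fourier transforms.

\subsection{Rays Interact through the Boundary}

Let $\psi$ be the fixed band-limited window of Appendix~A. It serves as a reference footprint. Put $\Psi(t)=\int_{-\infty}^t\psi$.

\begin{lemma}\label{lem:bdry}
There is a vector field $W$ on $(\tfrac12\ZZ)^2$, depending only on $\Omega$ and $B$, with
$$
|W(q)|\le C\exp\big(-c\sqrt{\operatorname{dist}(q,\partial\Omega)}\big)
$$
and the following property. For all $\theta,\theta',s,s'$, writing $\e=\e(\theta)$ and $\e'=\e(\theta')$,
\begin{align}
&\sin(\theta-\theta')\sum_{p\in\Omega}\psi(p\cdot\e-s)\,\psi(p\cdot\e'-s')\nonumber\\
&\quad=\sum_q\Psi(q\cdot\e-s)\,\psi(q\cdot\e'-s')\;W(q)\cdot\e^\perp(\theta'). \label{eq:bdry}
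\end{align}
\end{lemma}

\begin{proof}
See Appendix~A.
\end{proof}

Identity (\ref{eq:bdry}) is an exact discrete form of Green's theorem. Its left side involves all $n$ pixels. On its right side, only $\Ot(\sqrt n)$ points $q$ contribute appreciably.

The identity also tells us how to multiply a sinogram by the Gram matrix. First, read the sinogram along the curve $s=q\cdot\e(\theta)$ of each point $q$. Next, convolve along that curve with $1/\sin(\theta-\theta')$. Finally, write the result back and take a running sum in $s$. An exponential sum for $1/\sin$ turns the convolution into first-order recurrences. Every step is then local in the sinogram plane.

\subsection{Sinogram Dissection}

A reference grid of $P\times P$ lines, with $P=\Ot(\sqrt n)$, lets us handle arbitrary rays. Let $A_1$ and $A_2$ project onto its even and its odd angles. Using both sets keeps the sine in (\ref{eq:bdry}) away from zero. Local interpolation gives $A\approx S_1A_1\approx S_2A_2$. Put
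\begin{equation}
\Gamma=S_2^t\Lambda S_1,\qquad G=A_1R^{-1}A_2^t. \label{eq:GG}
\end{equation}
Then $M$ is close to $\tilde M=R+A_2^t\Gamma A_1$, and the Woodbury formula gives
\begin{equation}
\tilde M^{-1}=R^{-1}-R^{-1}A_2^t(I+\Gamma G)^{-1}\Gamma A_1R^{-1}. \label{eq:wood}
\end{equation}
The scan geometry and the weights appear only in the local matrix $\Gamma$. Algorithm~\ref{alg:setup} factors the terms of (\ref{eq:wood}).

\begin{algorithm}
\caption{Factorization by sinogram dissection}\label{alg:setup}
\begin{algorithmic}[1]
\State Interpolate the rays from the reference grid and form $\Gamma$.
\State Factor $R^{-1}$ by nested dissection of the image, eliminating the pixels near $\partial\Omega$ last.
\State Write $(I+\Gamma G)\alpha=f$ as a sparse system $K$, using recurrences along the boundary curves.
\State Factor $(K^tK)^{-1}$ by nested dissection of the sinogram.
\State Return (\ref{eq:wood}), with $A_1$ and $A_2^t$ applied by FFTs.
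\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Assume (A1)--(A4), and let $\varepsilon\in(0,1)$. Algorithm~\ref{alg:setup} is deterministic and uses $\Ot(m+n^{\omega/2})$ operations and $\Ot(m+n)$ memory. It returns a matrix $X$ with
$$
\|I-XM\|\le\varepsilon .
$$
The matrix $X$ is given as a product of $O(\log Z)$ sparse matrices with $\Ot(n)$ nonzeros in total. In addition, $\Ot(m+n)$ operations suffice to construct a matrix $\hat A$ with $\|\hat A-A\|\le\varepsilon$, and to apply $\hat A$ or $\hat A^t$.
\end{theorem}

\begin{proof}
See Appendix~B.
\end{proof}

In particular, $Xb$ approximates $M^{-1}b$ with relative error at most $\varepsilon$ for every $b$, at a cost of $\Ot(n)$ operations. The system matrix is never formed.

\section{Distributed Reconstruction with Plug-and-Play Priors}

We now place the prior in a denoiser $H:\RR^n\to\RR^n$ and take $R=\sigma^{-2}I$. The proximal map of the data term is
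$$
F(v)=M^{-1}(A^t\Lambda y+\sigma^{-2}v).
$$
The serial PnP iteration \cite{CE,MACE}, with $\rho\in(0,1)$, is
\begin{equation}
w^{(i+1)}=\rho(2F-I)(2H-I)w^{(i)}+(1-\rho)w^{(i)}. \label{eq:mann}
\end{equation}
A fixed point $w^*$ gives the reconstruction $H(w^*)$.

The distributed method of \cite{MACE} has the same equilibria as (\ref{eq:mann}), but follows a different trajectory for each $N$. Theorem~\ref{thm:main} lets us distribute (\ref{eq:mann}) itself, as in Algorithm~\ref{alg:pnp}. Images are spread evenly over the nodes. In one \emph{exchange step}, nodes compute locally and then send point-to-point messages.

\begin{algorithm}
\caption{Distributed PnP with a direct data step}\label{alg:pnp}
\begin{algorithmic}[1]
\State Compute $X$ and $b=\hat A^t\Lambda y$ once, and choose $\hat w^{(0)}$.
\For{$i=0,1,2,\dots$}
\State $\hat v^{(i)}=(2H-I)\hat w^{(i)}$
\State $\hat F(\hat v^{(i)})=X(b+\sigma^{-2}\hat v^{(i)})$ \Comment{on $N$ nodes}
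\State $\hat w^{(i+1)}=\rho\big(2\hat F(\hat v^{(i)})-\hat v^{(i)}\big)+(1-\rho)\hat w^{(i)}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pnp}
Assume (A1)--(A3), and let $\sigma>0$ and $1\le N\le n$. Within the bounds of Theorem~\ref{thm:main}, one can choose $X$ and $\hat A$ so that
\begin{equation}
\|\hat F(v)-F(v)\|\le\varepsilon(\|v\|+\|y\|)\quad\text{for all }v, \label{eq:Ferr}
\end{equation}
and the following statements hold.
\begin{enumerate}
\item[(a)] $N$ nodes can evaluate $\hat F$ in $\Ot(1)$ exchange steps. The memory, arithmetic and communication of each node are $\Ot(n/N)$.
\item[(b)] The eliminations in Algorithm~\ref{alg:setup} can be performed with $\Ot(n/N)$ memory and $\Ot(n^{3/2}/N)$ operations per node.
\item[(c)] For every denoiser, the iterates of Algorithm~\ref{alg:pnp} do not depend on $N$. If $H$ is firmly non-expansive and $\hat w^{(0)}=w^{(0)}$, then
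$$
\|\hat w^{(i)}-w^{(i)}\|\le2\rho\varepsilon\sum_{l<i}\big(\|\hat v^{(l)}\|+\|y\|\big).
$$
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~C.
\end{proof}

So the data step has linear speedup up to logarithmic factors, and it needs neither inner iterations nor a restriction on $\sigma$. The cost of the denoiser is separate. In 3-D parallel-beam CT with independent measurements, $F$ acts slice by slice, so the theorem applies to each slice even when $H$ is three-dimensional.

\section{Limits of the Method}

\subsection{The Exponent}

A $d\times d$ dense system has as many entries as a $d\times d$ image. The next result shows that the class of problems in Theorem~\ref{thm:main} contains such systems.

\begin{theorem}\label{thm:hard}
Fix a nonzero footprint $\phi$ as in (A2), and let $C_0$ be sufficiently large. Consider the instances of (A1)--(A4) in which $\Omega$ is a disc, $m\le n$, every footprint is $\phi$, and $R=\gamma I$. Suppose that for some $\alpha\ge1$ an algorithm computes $M^{-1}b$ to relative error $\varepsilon$ in $\Ot(n^\alpha)$ operations, for all these instances and all $b$. Then every $d\times d$ linear system with condition number $d^{O(1)}$ can be solved, to any prescribed inverse polynomial relative error, in $d^{2\alpha}\log^{O(1)}d$ operations.
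\end{theorem}

\begin{proof}
See Appendix~C.
\end{proof}

An exponent $\alpha<\omega/2$ would therefore beat the $O(d^\omega)$ cost of elimination for dense systems. The reduction uses a nondiagonal $\Lambda$. We do not know whether the exponent can be lowered for diagonal weights.

\subsection{Other Discretizations}

Band limitation is essential to Lemma~\ref{lem:bdry}. The square-pixel footprints used in many MBIR codes alias, and they do not satisfy (A2). For such a matrix $A'$, we obtain only a preconditioner. Let $M'=A'^t\Lambda A'+R$ and $\eta=\|\Lambda^{1/2}(A'-A)R^{-1/2}\|$. The triangle inequality gives $\|x\|_{M'}\le\|x\|_M+\eta\|x\|_R$, and likewise with $M$ and $M'$ exchanged. Hence
$$
(1+\eta)^{-2}M\preceq M'\preceq(1+\eta)^2M .
$$
This is useful when the aliasing is small, but $\eta$ does depend on the weights.

We also do not treat cone-beam geometry or rounding errors. The hidden powers of $\log Z$ are large and have not been optimized, and we report no experiments.

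\appendices

\section{Windows, the Boundary Formula and the Reference Grid}

\emph{Windows.} We use $\hat f(\tau)=\int f(t)\exp(-\ii\tau t)\,dt$. Fix $B<B_1<\pi$. Choose real even functions $\psi$ and $\chi$ as follows.
\begin{itemize}
\item $\hat\psi=1$ near $[-B,B]$, and $\operatorname{supp}\hat\psi\subset[-B_1,B_1]$.
\item $\hat\chi=1$ near $[-B_1,B_1]$, $\hat\chi\ge0$, and $\operatorname{supp}\hat\chi\subset(-\pi,\pi)$.
\item $\psi$, $\chi$ and $\chi'$ are $O(\exp(-c\sqrt{|t|}))$.
\end{itemize}
To construct $\hat\psi$ or $\hat\chi$, convolve the indicator of an interval with the uniform densities on $[-\delta/l^2,\delta/l^2]$, $l\ge1$, for a small $\delta$. The inverse transform contains the factors $\sin(\delta t/l^2)/(\delta t/l^2)$. Those with $l^2\le\delta|t|/2$ are at most $1/2$ in size, which gives the decay. The decay of $\chi'$ follows from $|\chi'(t)|\le2u^{-1}\max_{[t,t+u]}|\chi|+u\|\chi''\|_\infty$, with $u=\exp(-c\sqrt{|t|}/2)$.

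We use the standard sampling formula
\begin{equation}
f(t)=\sum_{s\in\ZZ}f(s)\chi(t-s), \label{eq:samp}
\end{equation}
valid for bounded $f$ with spectrum in $[-B_1,B_1]$. If the spectrum lies in $[-B,B]$, it also holds with $\psi$ in place of $\chi$.

\begin{proof}[Proof of Lemma~\ref{lem:bdry}]
Let $\Phi(p)=\Psi(p\cdot\e-s)\psi(p\cdot\e'-s')$ for $p\in\RR^2$. The second factor is constant in the direction $\e^\perp(\theta')$, and $\e^\perp(\theta')\cdot\e=\sin(\theta-\theta')$. So the left side of (\ref{eq:bdry}) equals
$$
\sum_{p\in\Omega}\e^\perp(\theta')\cdot\nabla\Phi(p).
$$

On each horizontal line, $\Phi$ is bounded and has spectrum in $[-2B_1,2B_1]$. Apply (\ref{eq:samp}) on the half-integers and differentiate:
$$
\partial_1\Phi(p)=2\sum_{q_1\in\frac12\ZZ}\Phi(q_1,p_2)\,\chi'(2p_1-2q_1).
$$
Thus $\sum_{p\in\Omega}\partial_1\Phi(p)=\sum_q\Phi(q)W_1(q)$, where
$$
W_1(q)=2\sum_{p\in\Omega,\ p_2=q_2}\chi'(2p_1-2q_1).
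$$
Define $W_2$ in the same way along columns. This proves (\ref{eq:bdry}).

It remains to bound $W$. The function $t\mapsto\chi'(2t-2q_1)$ has integral zero and spectrum in $(-2\pi,2\pi)$. By Poisson summation, its sum over $\ZZ$ is zero. Let $d=\operatorname{dist}(q,\partial\Omega)$. The lattice points in the row of $q$ that are within $d-1$ of $q$ lie all inside $\Omega$ or all outside it. In either case,
$$
|W_1(q)|\le2\sum_{|p_1-q_1|>d-1}|\chi'(2p_1-2q_1)|\le C\exp(-c\sqrt d).
$$
The same bound holds for $W_2$.
\end{proof}

\emph{Parameters.} Dividing $\Lambda$ and $R$ by $\gamma$, we assume $\gamma=1$ in Appendices A and B. Then $M\succeq I$, and $\|A\|$ and $\|M\|$ are $Z^{O(1)}$. Choose an interpolation order and a truncation width
$$
J=\lceil c_1\log Z\rceil,\qquad\Delta=\lceil c_2\log^2Z\rceil .
$$
The constant $c_1$ is fixed first, and $c_2$ afterwards, with $\Delta\ge4C_0$. Let $P$ be the least power of two with $P\ge16(Jr+\Delta)$, and put $h=\pi/P$.

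Call an error \emph{negligible} if, for fixed $c_1$, it falls below any prescribed power of $1/Z$ once $c_2$ is large. Tails of the windows and footprints beyond $\Delta$ are negligible. They remain so after multiplication by $Z^{O(1)}$, $4^J$ or a power of $P$. We write $\doteq$ for equality up to an error of negligible norm.

A \emph{cell} is a pair of integers $(k,s)$ with $0\le k<P$ and $-P/2\le s<P/2$. Put $\e_k=\e(kh)$ and define
$$
A_0\big((k,s),p\big)=\psi(p\cdot\e_k-s).
$$
Let $\Pi_1$ and $\Pi_2$ be the coordinate projections onto even and odd $k$, and let $A_i=\Pi_iA_0$. A matrix indexed by cells is \emph{local} if its nonzero entries join cells at distance $\Ot(1)$.

\begin{lemma}\label{lem:grid}
For any prescribed $c$, the constants $c_1$ and $c_2$ can be chosen so that the following holds. There are matrices $S_1,S_2$ with $\Ot(1)$ nonzeros per row and norm $Z^{O(1)}$ such that $\|A-S_iA_i\|\le Z^{-c}$. The matrix $\Gamma=S_2^t\Lambda S_1$ is local. All three are computed in $\Ot(m+n)$ operations.
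\end{lemma}

\begin{proof}
Fix a ray $j$ and a pixel $p$, and let $f(\theta)=\phi_j(p\cdot\e(\theta)-s_j)$. For $|\operatorname{Im}\theta|\le1/r$, the argument of $\phi_j$ has imaginary part at most $r\sinh(1/r)\le2$. Since $\phi_j$ is band-limited, $|f|\le C$ on this strip. Cauchy's estimate gives $|f^{(J)}|\le CJ!\,r^J$ on the real line.

Interpolate $f$ at the $J$ grid angles of the required parity that are nearest to $\theta_j$. They have spacing $2h$, and $\theta_j$ is within $2h$ of their convex hull. The error at $\theta_j$ is at most $C(2Jhr)^J\le C2^{-J}$. The Lagrange coefficients $l_{jk}$ satisfy $\sum_k|l_{jk}|\le J2^{J-1}\le4^J$.

Next, the sampling formula gives
$$
\phi_j(t-s_j)=\sum_{s\in\ZZ}\phi_j(s-s_j)\psi(t-s).
$$
Define $S_i(j,(k,s))=l_{jk}\phi_j(s-s_j)$ for the chosen $k$ and $|s-s_j|\le\Delta$, and set the other entries to zero. Each entry of $A-S_iA_i$ is then at most $C2^{-J}$ plus a negligible term. This proves the error bound.

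Row $j$ of $S_i$ is supported within $\Ot(1)$ of $(\theta_j/h,s_j)$. Since $P/r=\Ot(1)$, (A3) shows that $\Gamma$ is local. It is a sum of $O(m)$ outer products, each of size $\Ot(1)$.
\end{proof}

\begin{lemma}\label{lem:fft}
Up to a negligible error, $A_0$ is a product of $O(\log P)$ sparse matrices with $\Ot(n)$ nonzeros, computed in $\Ot(n)$ operations.
\end{lemma}

\begin{proof}
This is the usual Fourier projector, with the Taylor method of \cite{AD}. Let $\hat x(\xi)=\sum_px_p\exp(\ii\xi\cdot p)$. Since $|p\cdot\e_k-s|\le P$, Poisson summation with period $2P$ gives
$$
(A_0x)(k,s)\doteq\frac1{2P}\sum_{\tau\in h\ZZ}\hat\psi(\tau)\exp(-\ii\tau s)\,\hat x(\tau\e_k).
$$
For each $k$ this is one FFT of length $2P$.

Let $\xi_0$ be the point of $(2\pi/P)\ZZ^2$ nearest to $\xi=\tau\e_k$. Then $|(\xi-\xi_0)\cdot p|\le1$ on $\Omega$. Expanding $\exp(\ii(\xi-\xi_0)\cdot p)$ to order $\lceil\sqrt\Delta\rceil$ leaves a negligible error. So all required values of $\hat x$ follow from $O(\Delta)$ FFTs of size $P\times P$, applied to $x$ times monomials. Each FFT has $O(\log P)$ sparse stages. Complex numbers are stored as real pairs.
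\end{proof}

\begin{lemma}\label{lem:exp}
For $\eta\in(0,1/2)$, there are $O(\log^2(P/\eta))$ pairs $a_\nu,u_\nu>0$ such that, for $h\le t\le\pi-h$,
$$
\Big|\frac1{\sin t}-\sum_\nu a_\nu\big(\exp(-u_\nu t)+\exp(-u_\nu(\pi-t))\big)\Big|\le\eta .
$$
\end{lemma}

\begin{proof}
Euler's reflection integral gives
$$
\frac1{\sin t}=\int_0^\infty\frac{\exp(-ut)+\exp(-u(\pi-t))}{1+\exp(-\pi u)}\,du .
$$
Let $U$ be the least power of two above $h^{-1}\log(4/(h\eta))$. The integral beyond $U$ is at most $\eta/2$.

Split $[0,U]$ into $[0,1/4]$ and dyadic intervals. For each interval, take the complex disc centered at its midpoint whose radius is its length. On the first disc, $|\operatorname{Im}u|\le1/4$ and $\operatorname{Re}u\ge-1/8$. On the others, $\operatorname{Re}u\ge1/8$. In both cases the integrand is analytic and bounded by an absolute constant.

Its Taylor polynomial of degree $d$ is therefore accurate to $C2^{-d}$ on the interval. The $d$-point Gauss rule integrates this polynomial exactly and has positive weights. The total quadrature error is at most $CU2^{-d}$, so $d=O(\log(P/\eta))$ suffices.
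\end{proof}

\section{The Sparse System and Its Elimination}

Let $\Q$ be the set of points of $(\tfrac12\ZZ)^2$ within distance $\Delta$ of $\partial\Omega$. By (A1),
\begin{equation}
|\Q\cap D_t|=\Ot(t)\ \text{ for every disc $D_t$ of radius }t\ge1. \label{eq:reg}
\end{equation}
In particular, $|\Q|=\Ot(r)$. For $q\in\Q$, put $s_q(k)=\lfloor q\cdot\e_k\rfloor$. The cells $(k,s_q(k))$, $0\le k<P$, form the \emph{curve} of $q$. Since $|q|h\le1$, the value $q\cdot\e_k$ changes by at most $1$ when $k$ increases by $1$.

Split the $P\times P$ array recursively into quadrants, and call the resulting squares \emph{boxes}. Let $\nu(\beta)$ be the number of points $q\in\Q$ whose curve meets the box $\beta$.

\begin{lemma}\label{lem:count}
For each side length $\ell$, the boxes of side $\ell$ satisfy $\sum_\beta\nu(\beta)^2=\Ot(r^2)$.
\end{lemma}

\begin{proof}
The sum counts triples $(q,q',\beta)$ for which both curves meet $\beta$. For such a triple,
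$$
|(q-q')\cdot\e_k|\le3\ell
$$
holds for all $\ell$ indices $k$ in the angular range of $\beta$.

Let $q\ne q'$. The angles in $[0,\pi)$ that satisfy this inequality form at most two intervals, of total length $O(\ell/|q-q'|)$. As $|q-q'|\le P$, they contain $O(P\ell/|q-q'|)$ grid angles. Hence only $O(P/|q-q'|)$ angular ranges can occur.

Within one angular range, a curve meets at most two boxes. So each pair is counted $O(P/(1+|q-q'|))$ times, and this also holds for $q=q'$. Summing over dyadic annuli with (\ref{eq:reg}) gives $\sum_{q'}(1+|q-q'|)^{-1}=\Ot(1)$. The total is $\Ot(P|\Q|)$.
\end{proof}

We next state nested dissection in the form we need. Let a positive definite matrix be given as $\mathcal M=\mathcal M_*+\sum_c\mathcal M_c$. Here $c$ runs over a $P\times P$ array of cells, and $*$ is an extra location called the \emph{root}. Each summand is symmetric and supported on an index set $I_c$ or $I_*$. An index is \emph{exposed} in a box $\beta$ if it lies in $I_c$ for some $c\in\beta$, and also lies in $I_*$ or in some $I_{c'}$ with $c'\notin\beta$.

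\begin{lemma}\label{lem:nd}
Suppose each box $\beta$ has at most $f(\beta)$ exposed indices, and $|I_c|\le f(c)$ for each cell. Suppose also that $|I_*|$ and all $f(\beta)$ are $\Ot(P)$, and that $\sum_\beta f(\beta)^2=\Ot(P^2)$ for each side length. Then $\Ot(P^\omega)$ operations and $\Ot(P^2)$ memory suffice to write $\mathcal M^{-1}$ as a product of $O(\log P)$ matrices with $\Ot(P^2)$ nonzeros. The block of $\mathcal M^{-1}$ on $I_*$ is obtained explicitly.
\end{lemma}

\begin{proof}
Process the boxes from small to large. At a cell, start with $\mathcal M_c$. At a larger box, add the matrices passed up by its four children. The resulting dense matrix has order $d_\beta$, at most $f(c)$ in the first case and at most the sum of $f$ over the children in the second.

Eliminate the indices that are not exposed in $\beta$, and pass the Schur complement upward. The rows of these indices have received all their contributions. The pivot block is therefore a principal submatrix of a Schur complement of $\mathcal M$, and is positive definite. The step costs $O(d_\beta^\omega)$ operations \cite{BH} and stores $O(d_\beta^2)$ numbers.

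Different boxes of the same side eliminate uncoupled sets of indices. So each level contributes one block triangular factor, whose inverse is obtained by changing the sign of its off-diagonal block. At the end only $I_*$ remains. We add $\mathcal M_*$ and invert, which gives the block of $\mathcal M^{-1}$ on $I_*$. The inverse of the resulting block $LDL^t$ factorization is the required product. On each level,
$$
\sum_\beta d_\beta^\omega\le(\max_\beta d_\beta)^{\omega-2}\sum_\beta d_\beta^2=\Ot(P^\omega).\qedhere
$$
\end{proof}

Lemma~\ref{lem:nd} applies to $R$. Take the cells to be the pixels of a $P\times P$ square containing $\Omega$. Assign to pixel $p$ half of row $p$ and half of column $p$ of $R$. Take $I_*=\Q\cap\Omega$ and $\mathcal M_*=0$. An exposed index is near the perimeter of the box or belongs to $\Q$. By (\ref{eq:reg}), we may take $f(\beta)=\Ot(\ell)$ for a box of side $\ell$. This yields a factorization of $R^{-1}$, together with its block on $\Q\cap\Omega$, in $\Ot(r^\omega)$ operations.

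We now remove $R^{-1}$ from $G$. For an array $u$ on the cells and any $p\in\RR^2$, put
$$
(Uu)(p)=\sum_{k,s}u(k,s)\psi(p\cdot\e_k-s).
$$
Then $A_0^tu$ is the restriction of $Uu$ to $\Omega$. Let $Vu$ be its restriction to $\Q$.

\begin{lemma}\label{lem:prior}
In $\Ot(r^\omega)$ operations one can compute a $|\Q|\times|\Q|$ matrix $Y$ and a local matrix $T$ with $\|T^{-1}\|\le2$ such that
\begin{equation}
G\doteq\big(A_1A_2^t+\Pi_1T^{-1}V^tYV\Pi_2\big)T^{-1}. \label{eq:Gform}
\end{equation}
\end{lemma}

\begin{proof}
For $l\in\ZZ$, define
$$
t_k(l)=\sum_z\big(g(z)-\delta_{z0}\big)\chi(l-z\cdot\e_k).
$$
This sequence is even. Its Fourier series on $[-\pi,\pi]$ is $\hat\chi(\tau)(\hat g(\tau\e_k)-1)\ge0$.

Let $T$ be block diagonal in $k$, with entries $\delta_{ss'}+t_k(s-s')$ for $|s-s'|\le\Delta$ and zero otherwise. Before this negligible truncation, each block is the identity plus a positive semidefinite Toeplitz matrix. So $T$ is symmetric, $T\succeq I/2$, and $T$ commutes with $\Pi_1$ and $\Pi_2$.

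By (\ref{eq:samp}),
$$
\psi(t-s-z\cdot\e_k)=\sum_{s'\in\ZZ}\chi(s'-s-z\cdot\e_k)\,\psi(t-s').
$$
For $t=p\cdot\e_k$ with $p\in\Omega$, the terms with $s'$ outside the grid are negligible. Therefore, on $\Omega$,
$$
\sum_zg(z)(Uu)(p-z)\doteq(UTu)(p).
$$

For $p\in\Omega$ and $p'\in\ZZ^2$, put $D_{pp'}=R_{pp'}-g(p-p')$, where $R_{pp'}=0$ if $p'\notin\Omega$. By (A4), this vanishes unless both $p$ and $p'$ lie in $\Q$. We regard $D$ as a sparse $n\times|\Q|$ matrix. Then $RA_0^t\doteq A_0^tT+DV$. Since $\|R^{-1}\|\le1$, it follows that
\begin{align*}
R^{-1}A_0^t&\doteq(A_0^t-R^{-1}DV)T^{-1},\\
A_0R^{-1}&\doteq T^{-1}(A_0-V^tD^tR^{-1}).
\end{align*}

Let $D_\Q$ be the $|\Q|\times|\Q|$ matrix that has the rows of $D$ on $\Q\cap\Omega$ and is zero elsewhere. Then $A_0D=V^tD_\Q$. Multiply the first relation by $A_0$ and substitute the second:
$$
A_0R^{-1}A_0^t\doteq(A_0A_0^t+T^{-1}V^tYV)T^{-1},
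$$
where $Y=D^tR^{-1}D-D_\Q$. Multiplying by $\Pi_1$ and $\Pi_2$ gives (\ref{eq:Gform}). Computing $Y$ requires only the block of $R^{-1}$ on $\Q\cap\Omega$.
\end{proof}

\emph{Programs.} We use three kinds of arrays. A \emph{grid array} has entries $u(k,s)$. A \emph{curve array} has entries $a(q,k)$. A \emph{boundary array} has entries $b(q)$. Each operation below is written as one linear equation per new unknown, and each equation is placed in a cell or at the root.

\emph{(O1) Local operations.} Set $u'=\mathcal Lu$, or solve $\mathcal Lu'=u$, where $\mathcal L$ is local and, in the second case, invertible. Row $(k,s)$ is placed in cell $(k,s)$. Sums of grid arrays are treated in the same way.

\emph{(O2) Reading with a kernel $\varphi$.} Set
$$
a(q,k)=\sum_{|s-s_q(k)|\le\Delta}\varphi(q\cdot\e_k-s)\,u(k,s).
$$
This equation is placed in cell $(k,s_q(k))$.

\emph{(O3) Writing with a kernel $\varphi$.} This is the transpose of reading. For $|l|\le\Delta$, first form the grid arrays
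$$
u_l(k,s)=\sum_{q:\,s_q(k)=s}\varphi(q\cdot\e_k-s-l)\,a(q,k).
$$
Then set $u(k,s)=\sum_lu_l(k,s-l)$. Both equations are placed in cell $(k,s)$.

\emph{(O4) Curve operations.} The new entry $a'(q,k)$ is a linear combination of $\Ot(1)$ entries of earlier curve arrays at $(q,k)$ and $(q,k\pm1)$. It may also involve $a'(q,k-1)$, in a forward recurrence, or $a'(q,k+1)$, in a backward recurrence. The equation is placed in cell $(k,s_q(k))$.

\emph{(O5) Root operations.} Apply any matrix to a boundary array, set $b(q)=a(q,P-1)$, or start a forward recurrence with $a(q,0)=b(q)$. These equations are placed at the root.

A \emph{program} is a sequence of $\Ot(1)$ such operations. Its equations determine all new unknowns uniquely from the input.

\begin{lemma}\label{lem:prog}
There is a program that applies a matrix $\tilde G\doteq G$. Given $T$ and $Y$, it is constructed in $\Ot(r^2)$ operations.
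\end{lemma}

\begin{proof}
We treat the terms of (\ref{eq:Gform}). The matrices $\Pi_i$ and $T^{-1}$ are of type (O1), and $Y$ is of type (O5). Up to negligible tails, $V$ is a reading with $\psi$, followed by a running sum along each curve and by taking the end value. To apply $V^t$, copy $b(q)$ along its curve and write with $\psi$.

It remains to apply $A_1A_2^t$. Its nonzero entries join an even $k$ to an odd $k'$, so $h\le|k-k'|h\le\pi-h$. We may therefore divide (\ref{eq:bdry}) by the sine, losing at most a factor $P$. The points $q\notin\Q$ contribute negligibly. Thus $A_1A_2^tu$ is obtained in three steps.

First, read $\Pi_2u$ with $\psi$ and multiply by $W(q)\cdot\e^\perp(kh)$. Call the result $a(q,k)$.

Second, form
$$
a'(q,k)=\sum_{k'\ne k}\frac{a(q,k')}{\sin((k-k')h)} .
$$
Use Lemma~\ref{lem:exp} with $\eta=\exp(-\sqrt\Delta)$, and put $\lambda_\nu=\exp(-u_\nu h)$. For $k'<k$, the kernel becomes
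$$
\sum_\nu a_\nu\big(\lambda_\nu^{k-k'}+\lambda_\nu^{P-k}\lambda_\nu^{k'}\big).
$$
Suppressing $q$, define forward recurrences from zero by
\begin{align*}
x_\nu(k)&=\lambda_\nu\big(x_\nu(k-1)+a(k-1)\big),\\
x'_\nu(k)&=x'_\nu(k-1)+\lambda_\nu^{k-1}a(k-1).
\end{align*}
The terms with $k'<k$ sum to $\sum_\nu a_\nu(x_\nu(k)+\lambda_\nu^{P-k}x'_\nu(k))$. The terms with $k'>k$ are given by the mirrored recurrences, with the opposite sign. All of these are of type (O4).

Third, form $\sum_q\Psi(q\cdot\e_k-s)a'(q,k)$ and apply $\Pi_1$. With $\psi_1(t)=\int_{t-1}^t\psi$, we have
$$
\Psi(t-s)=\sum_{s'\ge s}\psi_1(t-s').
$$
So we write $a'$ with the kernel $\psi_1$, obtaining a grid array $u'$. No part of this writing leaves the grid, since $|q|+\Delta+1<P/2$. We then solve $u''(k,s)-u''(k,s+1)=u'(k,s)$, with $u''(k,P/2)=0$. This is of type (O1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
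\emph{Accuracy.} By Lemma~\ref{lem:grid}, we can choose $c_1$ so that, for all large $c_2$,
$$
\|\tilde M-M\|\le\frac{\varepsilon}{4\|M\|}.
$$
Since $M\succeq I$, we get $\|\tilde M^{-1}\|\le2$ and $\|\tilde M^{-1}-M^{-1}\|\le\varepsilon/(2\|M\|)$.

Direct multiplication shows that
$$
(I+\Gamma G)^{-1}=I-\Gamma A_1\tilde M^{-1}A_2^t,
$$
and this has norm $Z^{O(1)}$. Hence $I+\Gamma\tilde G$ is invertible, and its inverse differs negligibly from $(I+\Gamma G)^{-1}$.

Define $X$ by (\ref{eq:wood}), with $\tilde G$ in place of $G$ and with the approximations of Lemma~\ref{lem:fft} in place of $A_1$ and $A_2$. All factors have norm $Z^{O(1)}$, so $X\doteq\tilde M^{-1}$. For large $c_2$ we obtain $\|X-M^{-1}\|\le\varepsilon/\|M\|$, and therefore $\|I-XM\|\le\varepsilon$. The matrix $\hat A$ is $S_1$ times the approximation of $A_1$.

\emph{The sparse system.} Take an unknown grid array $\alpha$. Append the equations of the program that computes $u=\tilde G\alpha$, and the local equations $\alpha+\Gamma u=f$. This is a square system. Its matrix $K$ has $\Ot(r^2)$ nonzeros.

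If $f=0$, then $(I+\Gamma\tilde G)\alpha=0$. So $\alpha=0$, and all other unknowns vanish as well. Thus $K$ is invertible. The matrix $(I+\Gamma\tilde G)^{-1}$ is a submatrix of $K^{-1}=(K^tK)^{-1}K^t$.

\emph{Exposed unknowns.} Write $K^tK=K_*^tK_*+\sum_cK_c^tK_c$, grouping the rows of $K$ by their placement. The root has $\Ot(r)$ equations and involves $\Ot(r)$ unknowns. A cell $c$ has $\Ot(1+\nu(c))$ of each.

Consider a box $\beta$ of side $\ell$. Boundary unknowns occur only at the root, so they are never exposed. Each cell carries $\Ot(1)$ grid unknowns, and these occur only in cells within distance $\Ot(1)$. So $\Ot(\ell)$ grid unknowns are exposed in $\beta$.

A curve unknown at $(q,k)$ occurs only in the cells $(k',s_q(k'))$ with $|k'-k|\le1$, or at the root when $k\in\{0,P-1\}$. The function $q\cdot\e(\theta)$ has at most two monotone pieces on $[0,\pi)$. So the indices at which the curve of $q$ lies in $\beta$ form at most two intervals. An exposed curve unknown has $k$ within $2$ of an endpoint of one of them. Hence $\Ot(\nu(\beta))$ curve unknowns are exposed.

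\emph{Cost.} We may take $f(\beta)=\Ot(\ell+\nu(\beta))$, which is $\Ot(r)$. There are $(P/\ell)^2$ boxes of side $\ell$, so Lemma~\ref{lem:count} gives $\sum_\beta f(\beta)^2=\Ot(r^2)$ on each level. The matrices $K_c^tK_c$ and $K_*^tK_*$ are formed in $\Ot(r^\omega)$ operations in total. Lemma~\ref{lem:nd} then factors $(K^tK)^{-1}$ within the same bound.

Every term in the formula for $X$ is now a product of $O(\log P)$ sparse matrices with $\Ot(r^2)$ nonzeros. The subtraction in (\ref{eq:wood}) is included by carrying a copy of the vector through the factors. Finally, $r^2\le C_0n$, and $m$ enters the cost only through Lemma~\ref{lem:grid}.
\end{proof}

\section{Distribution and the Reduction from Dense Systems}

\begin{proof}[Proof of Theorem~\ref{thm:pnp}]
Apply Theorem~\ref{thm:main} with accuracy $\varepsilon'=\varepsilon Z^{-c}$. We have $\|M^{-1}\|\le\sigma^2$ and $\|X-M^{-1}\|\le\varepsilon'\sigma^2$. Therefore
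$$
\|\hat F(v)-F(v)\|\le\varepsilon'\|v\|+\varepsilon'(\|\hat A\|+1)\sigma^2\|\Lambda\|\,\|y\| .
$$
Since $\sigma^2\|\Lambda\|\le Z$, this gives (\ref{eq:Ferr}) for large $c$.

(a) Consider one sparse factor of $X$. Copy each input along a binary tree, once for each nonzero in its column. Multiply by the entries, and add the terms of each row along a binary tree. This replaces the factor by $\Ot(1)$ layers. Each layer has $\Ot(n)$ outputs and at most two nonzeros per row and per column. Divide the outputs of every layer evenly among the nodes. One layer then takes one exchange step, in which each node computes, sends and receives $\Ot(n/N)$ numbers.

(b) In Lemma~\ref{lem:nd}, use ordinary Gauss--Jordan elimination, simultaneously in all boxes of one level. The dense matrices of that level have $\Ot(n)$ entries in total and order $\Ot(\sqrt n)$. So the level takes $\Ot(\sqrt n)$ steps, each a rank-one update of every dense matrix. The products $K_c^tK_c$ and $K_*^tK_*$ are accumulated in the same way. Distributing each step as in (a) costs $\Ot(n/N)$ per node.

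(c) The layers in (a) do not depend on $N$, so neither does $\hat F$. If $H$ is firmly non-expansive, then $2H-I$ is non-expansive. So is $2F-I$, because $F$ is the proximal map of a convex function. The map in (\ref{eq:mann}) is thus non-expansive. One step of Algorithm~\ref{alg:pnp} differs from it by $2\rho(\hat F-F)(\hat v^{(i)})$. The bound follows from (\ref{eq:Ferr}) by induction.
\end{proof}

The reduction needs a family of rays whose values can be prescribed independently. The next proof adapts Ingham's method of band-limited minorants \cite{Ingham}.

\begin{lemma}\label{lem:riesz}
Let $\phi\ne0$ be as in (A2). There are constants $\delta,C_1>0$ with the following property. For $d\ge1$, let $r=C_1d$ and $\Omega=\{p\in\ZZ^2:|p|\le r\}$. Take the $2d^2$ rays with angles $\theta_a=a\delta/r$, $1\le a\le d$, and offsets $l\delta$, $1\le l\le2d$. Then $\|A^tu\|\ge\|u\|$ for all $u$.
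\end{lemma}

\begin{proof}
Choose a compact interval $\mathcal T\subset(0,B)$ of positive length on which $\hat\phi$ has no zero. Choose a smooth radial function that equals $1$ for $|\xi|\in\mathcal T$ and is supported in an annulus $0<\tau_0\le|\xi|\le B$. It is the symbol of a rapidly decaying filter on $\ZZ^2$.

Apply this filter to the function $\sum_{a,l}u_{al}\phi(p\cdot\e(\theta_a)-l\delta)$, whose restriction to $\Omega$ is $A^tu$. The result is
$$
f(p)=\sum_af_a(p\cdot\e(\theta_a)),\qquad f_a(t)=\sum_lu_{al}\tilde\phi(t-l\delta).
$$
Here $\tilde\phi$ is a Schwartz function with spectrum in $\tau_0\le|\tau|\le B$, and its transform agrees with $\hat\phi$ on $\mathcal T$. The decay of the filter gives
\begin{equation}
\sum_{|p|\le r/2}f(p)^2\le C\|A^tu\|^2+O(r^{-1})\|u\|^2 . \label{eq:filt}
\end{equation}
If $\delta\ge2\pi/|\mathcal T|$, Parseval's identity on one period inside $\mathcal T$ gives $\int f_a^2\ge c\sum_lu_{al}^2$.

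Let $\zeta$ be a real radial Schwartz function on $\RR^2$, with $\zeta(0)\ne0$ and spectrum in the unit disc. Put
$$
\varpi(p)=(1-4|p|^2/r^2)\,\zeta(\mu p/r)^2 .
$$
This function is bounded above by a constant, is nonpositive for $|p|\ge r/2$, and has spectrum in $|\xi|\le2\mu/r$. Its integral along a line of offset $s$ is
$$
\bar\varpi(s)=\frac r\mu\int\Big(1-\frac{4(s'^2+t^2)}{\mu^2}\Big)\zeta(s',t)^2\,dt ,
$$
where $s'=\mu s/r$. Fix $\mu$ large. Then $|\bar\varpi|\le Cr$ everywhere, and $\bar\varpi\ge cr$ for $|s|\le c'r$.

Next fix $\delta>\max(\pi\mu/\tau_0,\,2\pi/|\mathcal T|)$. Take $C_1$ so large that the angles are at most $\pi/2$, the offsets are at most $c'r/2$, and $2B+2\mu/r<2\pi$. By Poisson summation, $\sum_p\varpi f^2=\int\varpi f^2$.

The cross terms $a\ne a'$ in this integral vanish. Indeed, their frequencies satisfy
$$
|\tau\e(\theta_a)+\tau'\e(\theta_{a'})|\ge\tau_0\sin(\delta/r)>2\mu/r .
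$$
The diagonal terms are $\int\bar\varpi f_a^2$. Also $\int_{|s|>c'r}f_a^2=O(r^{-2})\sum_lu_{al}^2$. For large $C_1$ we conclude that
$$
C\sum_{|p|\le r/2}f(p)^2\ge\sum_p\varpi(p)f(p)^2\ge c\,r\|u\|^2 .
$$
Together with (\ref{eq:filt}), this proves the lemma after a final increase of $C_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\mathsf Cz=\mathsf c$ be the dense system, scaled so that $\max|\mathsf C_{al}|=1$. Then $\|\mathsf C^{-1}\|=d^{O(1)}$. Introduce unknowns $\xi_{al}$ and $\eta_{al}$ for $1\le a,l\le d$, put $\eta_{a0}=0$, and impose
\begin{align*}
\xi_{a+1,l}-\xi_{al}&=0&&(a<d),\\
\eta_{al}-\eta_{a,l-1}-\mathsf C_{al}\xi_{al}&=0,\\
\eta_{ad}&=\mathsf c_a .
\end{align*}
This is a square system $Eu=f$ of order $2d^2$, and its solution has $\xi_{al}=z_l$. For a general right side, summing the first two families of equations leaves one system with matrix $\mathsf C$. So $\|E^{-1}\|=d^{O(1)}$.

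Use the rays of Lemma~\ref{lem:riesz}. Identify $\xi_{al}$ with the ray at angle $\theta_a$ and offset $(2l-1)\delta$, and $\eta_{al}$ with the ray at the same angle and offset $2l\delta$. Each equation involves at most three neighboring rays. So $\Lambda=E^tE$ satisfies (A3) when $C_0$ is large. Also $m\le n=O(d^2)$.

Let $x=(A^t\Lambda A+\gamma I)^{-1}A^tE^tf$. Then
$$
f-EAx=\gamma\,(EAA^tE^t+\gamma I)^{-1}f .
$$
Since $AA^t\succeq I$, it follows that
$$
\|E^{-1}f-Ax\|\le\gamma\|E^{-1}\|^3\|f\| .
$$

Take $\gamma$ and $\varepsilon$ to be sufficiently small inverse powers of $d$. Then $Z=d^{O(1)}$. Compute $b=\hat A^tE^tf$, call the assumed algorithm once, and apply $\hat A$ to its output. All error amplification factors are polynomial in $d$, and $\|z\|\ge\|\mathsf c\|/d$. So this recovers $z$ to the prescribed relative error. The products with $\hat A$ cost $\Ot(d^2)$ operations, and the call costs $\Ot(d^{2\alpha})$.
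\end{proof}

\end{document}
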